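# Near-Optimal mmWave Beam Alignment and Tracking for Arbitrary Multipath Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many received-power measurements are needed to select, with probability $1-\delta$, a beam within a factor $1-\epsilon$ of the best of $M$ beams, without assuming sparsity or unimodality. Let $\mu_j$ be the mean power of beam $j$, noise included, let $\mu^*=\mu_{j^*}$ be the largest, and let $H=\sum_{j\ne j^*}\mu^*\mu_j/(\mu^*-\mu_j+\epsilon\mu^*)^2$. For $\delta\le 1/(2+\log(1/\epsilon))$, we give an adaptive algorithm that uses $O((1+H)\log(1/\delta)+\log M/\log\log M)$ measurements. It requires amplitude and phase control, fading of bounded kurtosis that is independent over time, and mean powers that drift little during the search. It knows neither the signal-to-noise ratio (SNR) nor the number of paths. For every profile with bounded per-antenna SNR, we prove a matching lower bound for all adaptive beamformers, under Rayleigh fading in an orthonormal codebook. The costs of multipath and of array size therefore add, whereas ideal sector beams can be forced to pay their product. For tracking at fixed $\epsilon$ and small $\delta$, not knowing how concentrated the power is costs a worst-case factor $\Theta(\log M)$ in recovery time.

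**Index Terms:** Millimeter wave, beam alignment, beam tracking, multipath, multi-armed bandits.

## I. Introduction

A millimeter-wave (mmWave) link is usable only once the base station has found a narrow beam that reaches the user. The search must be repeated when the user moves or a path is blocked, and the only feedback is often the received power. Hierarchical codebooks shorten the search by comparing broad beams first and zooming in on the winner. With several paths this can fail, because three weak paths in one sector can outweigh the strongest path in another.

Blinn and Bloch [1] proposed Dynamic Beam Zooming (DBZ), a bandit algorithm that seeks a near-best beam without knowledge of the multipath or fading. Its analysis assumes that a near-best narrow beam descends from near-best broad beams, and the authors attribute its losses in urban simulations to edge cases of that structure. Its tree levels and window lengths are tuned offline. Their work raises two questions. What does alignment cost when the structure is absent? How much of that cost comes from not knowing the channel?

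### A. Related Works

Table I summarizes the closest guarantees. Here $P$ is the number of paths.

**Table I. Guarantees for beam alignment.**

| Reference | Structure assumed | Probing beams | Guarantee |
|---|---|---|---|
| [2] | One path, known gain | Hierarchical | Expected search time |
| [1] | Unimodal on a tree | Hierarchical | Gap-dependent, per level |
| [7] | Sparse, similar neighbors | Narrow or grouped | Gap-dependent as $\delta\to0$ |
| [11] | Sparse | Multi-lobe, phase-only | $O(P\log M)$, nonadaptive |
| This work | Any power profile | Multi-lobe, amplitude and phase | Upper and lower bounds for each profile |

One line of work treats a single path. It includes Bayesian alignment and tracking [2], [3], search with measurement-dependent noise [4], and a large-deviations comparison of exhaustive and hierarchical search [5].

A second line uses best-arm identification with unimodality or sparsity [1], [6], [7]. The lower bound in [7] concerns algorithms that play the codebook beams. In unstructured bandits [8]–[10], every arm costs at least one sample. A beamformer can probe many directions at once, so those lower bounds do not apply to it.

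A third line uses compressive measurements. Hassanieh et al. [11] find $P$ paths from $O(P\log M)$ power measurements, and Song et al. [12] use random multi-lobe beams under fading. Adaptive sparse recovery needs only $O(P\log\log M)$ measurements [13], but it observes linear measurements, with their phases, of a fixed vector.

Several of our tools come from elsewhere:

- The estimator is a version of CountSketch [14], and the elimination schedules follow [8], [9], [15].
- The zooming walk is that of Feige et al. [16].
- Reading several bits per sample after suppressing interference is an idea from [13].
- The lower bounds use changes of measure as in [17], [18], and the doubly logarithmic capacity of noncoherent fading [19].
- The tracker is related to universal restart strategies [20].

### B. Contributions and Outline

Let $L=\log M/\log\log M$ and $K=\sum_j\mu_j/\mu^*$. Our results, in the model of Section II, are the following.

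- We give an algorithm, Pooled Beam Zooming (PBZ), that uses $O((1+H)\log(R/\delta)+L)$ samples, where $R\le2+\log(1/\epsilon)$ (Theorem 1). For fixed $\epsilon$ this is $O(K\log(1/\delta)+L)$. It repeatedly discards weak beams. When the remaining power refuses to fall, this certifies that a strong beam exists, without locating one.
- Under Rayleigh fading in an orthonormal codebook, every algorithm needs $\Omega(H\log(1/\delta))$ samples on every profile. At bounded per-antenna SNR it also needs $\Omega(L)$ (Theorem 2). In that setting the complexity is $\Theta(H\log(1/\delta)+L)$ whenever $\delta\le1/R$ or $\epsilon$ is fixed.
- For fixed $\delta$ and $\epsilon=1/4$, there are $P$-path channels on which PBZ uses $O(P+L)$ samples and every algorithm restricted to ideal sector beams needs $\Omega(P\log(M/P))$ (Theorem 3).
- For fixed $\epsilon$, we give nearly matching necessary and sufficient conditions on the recovery times of a tracker (Theorem 4). Knowing $K$ up to a constant factor does not remove the lower bounds for alignment. In tracking, for small $\delta$, it saves a worst-case factor $\Theta(\log M)$.

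Sections II and III set up the model and the probing beams. Sections IV and V describe and analyze PBZ. Section VI proves the lower bounds, and Section VII treats tracking.

## II. System Model

### A. Measurements and Channel

The communication codebook consists of $M\ge16$ unit vectors $\mathbf f_1,\dots,\mathbf f_M$, called pencil beams. The array geometry is arbitrary. At step $n$ the base station chooses any unit vector $\mathbf f(n)$, based on past observations and private randomness, and observes
$$y(n)=|\mathbf h(n)\mathbf f(n)+v(n)|^2,\qquad v(n)\sim\mathcal{CN}(0,\sigma^2),\quad\sigma>0 .$$
A hybrid array with two radio-frequency chains can form any such vector [21]. The channels $\mathbf h(n)$ and noises $v(n)$ are all independent. The law of $\mathbf h(n)$ may change with $n$ and may be deterministic. The mean power of beam $j$ is
$$\mu_j(n)=\mathbb E|\mathbf h(n)\mathbf f_j|^2+\sigma^2 .$$

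**Assumption 1.** For a known constant $\kappa\ge2$ and all $j,n$, we have $\mathbb E|\mathbf h(n)\mathbf f_j|^4\le\kappa(\mathbb E|\mathbf h(n)\mathbf f_j|^2)^2$.

This holds with $\kappa=2$ for deterministic, Rayleigh and Rician channels, with any number of paths at any angles. It is in force throughout. Constants depend only on $\kappa$ unless a subscript says otherwise.

### B. Alignment Problem

Fix $0<\epsilon\le1/2$ and $0<\delta\le2^{-8}$. Beam $i$ is *$\epsilon$-optimal* at time $n$ if $\mu_i(n)\ge(1-\epsilon)\max_j\mu_j(n)$.

A *profile* is a vector $\mu\in[\sigma^2,\infty)^M$. Write $\mu(A)=\sum_{j\in A}\mu_j$, and fix an index $j^*$ attaining $\mu^*=\max_j\mu_j$. The channel is *$\mu$-steady* on a time window if, for all $j$ and all $n$ in the window,
$$\mu_j-\frac{\epsilon\mu^*}{100}\le\mu_j(n)\le\mu_j,\qquad \sum_j\mu_j(n)\ge\tfrac12\mu([M]).\tag{1}$$
A channel with a constant law is steady for its own profile, and (1) also allows slow motion. Fading that is correlated in time is covered by conditioning on its realization, provided the realized powers satisfy (1).

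Define
$$\Delta_j=\mu^*-\mu_j+\epsilon\mu^*,\qquad H_j=\frac{\mu^*\mu_j}{\Delta_j^2},\qquad H=\sum_{j\ne j^*}H_j,\qquad K=\frac{\mu([M])}{\mu^*}.$$
Let $\Delta_{\min}=\min_{j\ne j^*}\Delta_j$ and $R=2+\log(\mu^*/\Delta_{\min})$. Since $\epsilon\mu^*\le\Delta_j\le\frac32\mu^*$,
$$\tfrac49(K-1)\le H\le K/\epsilon^2,\qquad 1\le R\le2+\log(1/\epsilon).\tag{2}$$

## III. Pooled Beams and Reward Structure

### A. Pooled Samples

Given weights $w_j\ge0$, draw independent $\xi_j$ uniformly on the unit circle and put $\mathbf u=\sum_j\sqrt{w_j}\,\xi_j\mathbf f_j$. A *pooled sample* transmits $\mathbf u/\|\mathbf u\|$ and records $Y=\|\mathbf u\|^2y(n)$. If $\mathbf u=0$, the step is idle and $Y=0$. We identify a set of beams with its indicator weights.

**Lemma 1.** *A pooled sample at time $n$ satisfies $\mathbb EY=\sum_jw_j\mu_j(n)$ and $\mathbb EY^2\le2\kappa(\mathbb EY)^2$. On a $\mu$-steady channel, $O(\log(1/\beta))$ pooled samples give a number $\mathrm{Est}(w,\beta)$ such that, with probability at least $1-\beta$,*
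$$0.99\inf_n\sum_jw_j\mu_j(n)\le\mathrm{Est}(w,\beta)\le1.01\sum_jw_j\mu_j .\tag{3}$$

*Proof.* Let $\mathbf v\sim\mathcal{CN}(0,\sigma^2\mathbf I)$ be an independent row vector and $z_j=(\mathbf h(n)+\mathbf v)\mathbf f_j$. Then $Y$ has the law of $|\sum_j\sqrt{w_j}\xi_jz_j|^2$. Moreover $\mathbb E|z_j|^2=\mu_j(n)$ and $\mathbb E|z_j|^4\le\kappa\mu_j(n)^2$. Averaging over the phases gives mean $\sum_jw_j|z_j|^2$ and a second moment at most twice its square. Minkowski's inequality now gives the moment bound.

Let Est be the median of $O(\log(1/\beta))$ averages of $O(\kappa)$ samples each. Scale every sample down so that its mean is the infimum in (3). By Chebyshev's inequality, an average then violates the lower bound with probability at most $1/8$. Scaling up treats the upper bound. Hoeffding's inequality gives the claim for the median. ∎

### B. Meaning of the Complexity

Pooling gives access to sums of beam powers with constant relative noise. The usual bandit complexity has terms $(\mu^*/\Delta_j)^2$. In $H$ each term is discounted by $\mu_j/\mu^*$, so a weak beam costs only a fraction of a sample.

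Consider a uniform linear array with the discrete Fourier codebook and $P$ paths with uncorrelated zero-mean gains. At any angle, a path puts at least $4/\pi^2$ of its power into one beam. Hence
$$K\le\frac{\pi^2}{4}P+\frac{M\sigma^2}{\mu^*}.$$
For fixed $\epsilon$ and $\delta$, Theorem 1 therefore gives $O(P+L)$ samples once the best beam has SNR at least $M/P$.

For a single on-grid path with beamformed SNR $s$ and $\epsilon\le s/(1+s)$, we get $H\asymp M/s+M/s^2$. When $s\le1$, this is the order of a search with pencil beams alone. That agrees with the observation in [1] that exhaustive search does best at very low SNR.

## IV. Algorithm: Pooled Beam Zooming

### A. Subroutines

Below, $m$ is a presumed upper bound on $\mu(A)$, $\tau$ is a power level, and $\beta\le0.01$ is a failure probability.

**Purge$(A,m,\tau,\eta,\beta)$** discards beams weaker than $(1-\eta)\tau$. Set $A_0=A$. For $i=0,1,\dots$, put $m_i=2^{-i}m$ and $\beta_i=2^{-i}\beta/100$, and do the following.

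1. If $m_i<\tau$, return $\emptyset$.
2. Let $b=\lceil m_i/\tau\rceil$. A *trial* assigns the beams of $A_i$ independently and uniformly to $2b$ buckets, arranged in $b$ fixed pairs. It takes one pooled sample of each bucket, in a fixed order. Let $X_j$ be the sample of the bucket containing $j$ minus the sample of its partner. Let $\hat\mu_j$ be the median of $O(\log(1/\beta_i))$ averages of $X_j$, each over $O(\eta^{-2})$ trials.
3. Set $A_{i+1}=\{j\in A_i:\hat\mu_j\ge(1-\eta/2)\tau\}$. If $\mathrm{Est}(A_{i+1},\beta_i)\ge m_i/8$, return $(A_{i+1},m_i)$.

**Zoom$(A,m,\tau,\zeta,\beta)$** isolates one strong beam. Give the beams of $A$ independent uniform labels in $[N]$, where $N=\lceil m^2/(\zeta^2\beta)\rceil$. A test at $t$ says yes if $\mathrm{Est}(\{j:\text{label}(j)\le t\},0.01)\ge\tau/4$.

Walk from the root of a balanced binary tree of label intervals, in which every leaf is continued by an infinite chain of copies of itself. At the node $(t_1,t_2]$, test both endpoints and the midpoint. If $t_1$ says no and $t_2$ says yes, zoom in to the indicated child, or move down the chain. Otherwise zoom out, staying put at the root. After $O(\log(N/\beta))$ moves, return the set of beams labeled $t_2$.

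**Decode$(S,\tau,\beta)$** finds the index of the dominant beam of $S$. Put
$$q=\max\{16,\lceil\sqrt{\log M}\rceil\},\qquad t=\lceil4\log M/\log q+9\log(1/\beta)\rceil .$$
Repeat the following $t$ times. Draw independent uniform digits $d_j\in\{0,\dots,q-1\}$ for $j\in S$, and use weights $w_j=16^{-d_j}$ on $S$. Take as the *reading* the integer nearest to $-\log_{16}(\mathrm{Est}(w,0.01)/\tau)$. Finally, return the beam whose digits agree with the most readings.

### B. PBZ Algorithm

Put $\beta=\delta/400$.

**Stage 1: find the scale.** Set $m=3\,\mathrm{Est}([M],\beta)$. For $k=0,1,\dots$, let $\tau_k=2^{-k}m$ and run Purge$([M],m,\tau_k,1/2,\beta)$. If it returns a nonempty set $A$, let $S=$ Zoom$(A,m,\tau_k,\tau_k/8,2^{-k}\beta)$. If $\mathrm{Est}(S,2^{-k}\beta)\ge\tau_k/4$, accept $\hat\tau=\tau_k$ and end the stage.

**Stage 2: narrow the candidates.** Start with $A^0=[M]$, $m^0=m$ and $[\ell_0,u_0]=[\hat\tau/9,2\hat\tau]$. In round $r=0,1,\dots$, put $W_r=u_r-\ell_r$ and use failure probability $\beta/(r+1)^2$ in every call.

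1. Purge $(A^r,m^r)$ with $\tau=\ell_r$ and $\eta\tau=\min\{\ell_r/2,W_r/4\}$. Call the result $(A^{r+1},m^{r+1})$. If it is empty, output any beam.
2. End the stage if $W_r\le\epsilon\ell_r/4$ or $\mathrm{Est}(A^{r+1})\le1.1\,\ell_r$.
3. Purge a copy of $(A^{r+1},m^{r+1})$ with $\tau=\ell_r+W_r/2$ and $\eta\tau=W_r/4$. If the result is nonempty, raise the lower endpoint by $W_r/4$. Otherwise lower the upper endpoint by $W_r/4$.

**Stage 3: locate one beam.** With $r$ the last round, let $S=$ Zoom$(A^{r+1},m^{r+1},\ell_r,16^{-q}\ell_r,\beta)$. Output Decode$(S,\ell_r,\beta)$.

The first two stages never need the index of a strong beam. This is why the cost $L$ is paid only once.

## V. Analysis

In this section the channel is $\mu$-steady, and each lemma holds conditionally on the past. Call $(\tau,\eta)$ *admissible* if
$$\eta\le\tfrac12,\qquad\tau\ge\mu^*/18,\qquad\eta\tau\ge\epsilon\mu^*/25 .$$
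Call beam $j$ *heavy* if $\mu_j\ge(1-\eta)\tau$, and *light* otherwise. For admissible parameters the drift in (1) is at most $\eta\tau/4$. Every heavy beam then satisfies
$$\mu_j(n)\ge\tfrac34\mu_j\ge\tfrac38\tau.\tag{4}$$
A nonempty set is *$\beta$-clean* if the total power of its light beams is at most $\beta$ times that of its heavy beams.

### A. Discarding Weak Beams

**Lemma 2.** *Purge always uses $O((m/\tau)\eta^{-2}\log(1/\beta))$ samples. If $(\tau,\eta)$ is admissible and $\mu(A)\le m$, then with probability at least $1-\beta$:*

*(a) if $j^*\in A$ and $\mu^*\ge\tau$, the returned set contains $j^*$;*

*(b) if it returns $(A',m')$, then $A'$ is $\beta$-clean, $\mu(A')\le m'$, and the heavy beams of $A'$ have total power at least $m'/10$.*

*Proof.* Step $i$ costs $O(2^{-i}(m/\tau)\eta^{-2}(i+\log(1/\beta)))$ samples. Summing gives the first claim.

We show by induction that $\mu(A_i)\le m_i$. Consider a trial at step $i$. Suppose that the bucket of $j$ is sampled at time $n$ and its partner at time $n'$. The conditional mean of $X_j$ is
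$$\mu_j(n)+\frac1{2b}\sum_{l\in A_i\setminus\{j\}}\big(\mu_l(n)-\mu_l(n')\big).$$
Beam $j$ is equally likely to fall in either bucket of a pair, so the sum cancels on average. Thus $\mathbb EX_j\in[\mu_j-\eta\tau/4,\mu_j]$. By Lemma 1 and the independence of the assignments,
$$\mathbb EX_j^2\le4\kappa\Big[\Big(\mu_j+\frac{m_i}{2b}\Big)^2+\frac{\mu^*m_i}{2b}\Big]=O(\tau^2).$$
By Chebyshev's and Hoeffding's inequalities, each $\hat\mu_j$ lies in $[\mu_j-\eta\tau/2,\mu_j+\eta\tau/4]$ except with probability $\beta_i^2$.

Hence a beam with $\mu_j\ge\tau$ is dropped, or a light beam is kept, with probability at most $\beta_i^2$. By Markov's inequality, the light power in $A_{i+1}$ is at most $\beta_im_i$ except with probability $\beta_i$. No union bound over beams is needed. Assume this bound, the accuracy of $\hat\mu_{j^*}$, and (3) at every step. The total failure probability is at most $3\sum_i\beta_i\le\beta$.

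If step 3 returns, the heavy power is at least $m_i/8.08-\beta_im_i\ge m_i/10$, which gives (b). Otherwise (3) and (4) bound the heavy power by $(m_i/8)/(0.99\cdot0.75)<m_i/4$. Then $\mu(A_{i+1})\le m_i/2$, which completes the induction. Finally, in case (a) we have $m_i\ge\mu(A_i)\ge\mu^*\ge\tau$ at every step, so step 1 never returns $\emptyset$. ∎

### B. Zooming In and Zooming Out

**Lemma 3.** *Zoom uses $O(\log(N/\beta))$ samples. Let $S$ be its output.*

*(a) If $\mu(A)\le m$, then with probability at least $1-\beta$ the beams of $S$ other than its strongest have total power at most $\zeta$.*

*(b) If $(\tau,\eta)$ is admissible and $A$ is $\beta'$-clean, then $S$ contains a heavy beam with probability at least $1-\beta-144\beta'$.*

*Proof.* If a label class $S$ violates (a), then
$$\sum_{i\ne j\in S}\mu_i\mu_j\ge\mu(S)\Big(\mu(S)-\max_{j\in S}\mu_j\Big)>\zeta^2 .$$
The left side, summed over all classes, has expectation at most $m^2/N$. Markov's inequality gives (a).

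For (b), let $A$ contain $n_h\ge1$ heavy beams, and let $t^*$ be their smallest label. A light beam has a label below $t^*$ with probability at most $1/(n_h+1)$. The light power is at most $\beta'n_h\mu^*$. So the expected power with labels below $t^*$ is at most $\beta'\mu^*\le18\beta'\tau$. It exceeds $\tau/8$ with probability at most $144\beta'$.

Otherwise, (3) and (4) show that each test at $t$ correctly reports whether $t\ge t^*$, with conditional probability at least $0.99$. Each move therefore heads toward the far end of the chain of $t^*$ with conditional probability at least $0.97$. By Azuma's inequality, the walk ends on that chain with probability at least $1-\beta$. ∎

**Lemma 4.** *Suppose that $i\in S$ satisfies $3\tau/8\le\mu_i(n)\le\mu_i\le2\tau$ for all $n$, and that $\mu(S\setminus\{i\})\le16^{-q}\tau$. Then Decode uses $O(L+\log(1/\beta))$ samples and returns $i$ with probability at least $1-2\beta$.*

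*Proof.* When (3) holds, the estimate lies in $16^{-d_i}\tau\,[0.37,2.09]$, so the reading is $d_i$. By Hoeffding's inequality, more than $t/4$ readings are wrong with probability at most $e^{-t/9}\le\beta$.

Some other beam shares at least $t/2$ digits with $i$ with probability at most $M2^tq^{-t/2}\le Mq^{-t/4}\le\beta$. Outside these two events, $i$ agrees with at least $3t/4$ readings and every other beam with fewer. ∎

### C. Sample Complexity

**Theorem 1.** *There is a constant $C$ with the following property. Let $\mu$ be any profile and put*
$$B=C\big[(1+H)\log(R/\delta)+L\big].$$
*If the channel satisfies Assumption 1 and is $\mu$-steady for the first $B$ steps, then with probability at least $1-\delta$, PBZ stops within $B$ steps and outputs a beam $i$ with $\mu_i\ge(1-\epsilon/2)\mu^*$. This beam is $\epsilon$-optimal at every time at which (1) holds.*

*Proof.* The event depends only on the first $B$ steps, so we may suppose that the channel stays steady forever. We work on the events of Lemmas 1–4 invoked below, and add their failure probabilities at the end.

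*Stage 1.* By (1) and (3), $\mu([M])\le m\le4\mu([M])$. If level $k$ is accepted, Lemma 3(a) and (3) give
$$\mu^*\ge\tau_k/4.04-\tau_k/8\ge\tau_k/9 .$$
This holds whether or not Purge succeeded at that level.

Let $k_0$ be the first level with $\tau_{k_0}\le\mu^*$. Then $\tau_{k_0}>\mu^*/2$, so $(\tau_{k_0},1/2)$ is admissible. If this level is reached, Lemma 2, Lemma 3(b), (3) and (4) show that it is accepted. Hence $\hat\tau/9\le\mu^*\le2\hat\tau$. Level $k$ costs $O(2^k\log(1/\delta))$ samples and $2^{k_0}\le8K$. So the stage costs $O(K\log(1/\delta))$.

*Correctness of Stage 2.* We claim that every round starts with
$$\ell_r\le\mu^*\le u_r,\qquad j^*\in A^r,\qquad\mu(A^r)\le m^r,\qquad W_r\ge\epsilon\mu^*/6 .$$
This holds for $r=0$, where $\frac{17}{18}\mu^*\le W_0\le17\mu^*$. Since $\ell_r\ge\ell_0\ge\mu^*/18$, it makes both calls to Purge admissible.

By Lemma 2, step 1 keeps $j^*$ and returns a valid power bound. In step 3, a nonempty result implies $\mu^*\ge\ell_r+W_r/4$, and an empty result implies $\mu^*<\ell_r+W_r/2$. So the new interval contains $\mu^*$. If the stage has not ended, then $\mu^*\le\ell_r+W_r\le4.5W_r/\epsilon$. Therefore $W_{r+1}=\frac34W_r\ge\epsilon\mu^*/6$, which proves the claim.

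From now on, "heavy" refers to step 1 of the current round. Heavy beams satisfy
$$\mu_j\ge\ell_r-W_r/4\ge\mu^*-5W_r/4.\tag{5}$$
If the stage ends because $W_r\le\epsilon\ell_r/4$, every heavy beam has $\mu_j\ge(1-\epsilon/2)\mu^*$. If it ends because $\mathrm{Est}(A^{r+1})\le1.1\ell_r$, then $j^*$ is the only heavy beam in $A^{r+1}$. Indeed, a second one would make the estimate at least $0.99(0.995+0.375)\ell_r$. In both cases $\mu^*\le2\ell_r$.

*Cost of Stage 2.* Suppose that $W_r\le\Delta_{\min}/150$, so that $\ell_r\ge0.99\mu^*$. If $\epsilon\mu^*\ge\Delta_{\min}/2$, the first stopping rule applies. Otherwise $\mu^*-\mu_j\ge\Delta_{\min}/2$ for all $j\ne j^*$, so by (5) only $j^*$ is heavy. Since $A^{r+1}$ is clean, $\mu(A^{r+1})\le1.01\mu^*$, and the second rule applies. Thus every executed round has $W_r\ge\Delta_{\min}/200$, and there are $O(R)$ rounds.

By Lemma 2, round $r$ costs $O(m^r\mu^*W_r^{-2}\log(R/\delta))$. For $r\ge1$, a beam that was heavy in round $r-1$ has $\Delta_j\le\frac53W_r+6W_r\le8W_r$, by (5). Lemma 2(b) gives
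$$m^r\le10\mu^*+10\sum_{j\ne j^*:\ \Delta_j\le8W_r}\mu_j .$$
Exchanging sums and using the geometric decrease of $W_r$,
$$\sum_r\frac{m^r\mu^*}{W_r^2}=O\Big(K+\frac{(\mu^*)^2}{\Delta_{\min}^2}+H\Big)=O(1+H).$$
The last step uses (2). The middle term is at most $2H$ if the second-best beam has power at least $\mu^*/2$, and at most $4$ otherwise.

*Stage 3.* By Lemma 3, $S$ contains a heavy beam $i$, and the beams other than its strongest have total power at most $16^{-q}\ell_r$. So $i$ is the strongest beam of $S$, and Lemma 4 returns it. The cost is $O(\log K+q+\log(1/\delta)+L)$, and $q=O(L)$.

The failure probabilities total at most $151\beta$ in Stage 1, $5\beta$ in Stage 2 and $148\beta$ in Stage 3. Their sum is less than $\delta$. ∎

## VI. Lower Bounds

In this section the pencil beams form an orthonormal basis. The *Rayleigh channel with profile $\mu$* has independent coefficients $\mathbf h(n)\mathbf f_j\sim\mathcal{CN}(0,\mu_j-\sigma^2)$. A probing vector $\mathbf f$ has gains $g_j=|\mathbf f_j^{\mathsf H}\mathbf f|^2$, which sum to one. The sample is exponential with mean $\langle g,\mu\rangle$. The received phase is uniform and independent, so the bounds also hold when it is observed.

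An algorithm is *correct* if, on every such channel, it outputs a beam that is not $\epsilon$-optimal with probability at most $\delta$. Let $T^*(\mu)$ be the least $n$ such that some correct algorithm stops within $n$ steps with probability at least $1/2$ on every permutation of $\mu$. The algorithm may be designed for $\mu$. By Markov's inequality, lower bounds on $T^*$ also bound the worst expected time over permutations.

We use two standard facts. The Kullback–Leibler divergence of an exponential law from one with $1+s$ times its mean is
$$D(s)=\log(1+s)-\frac s{1+s}\le\min\{s/4,\ s^2/2,\ \sqrt s\},\qquad s\ge0.\tag{6}$$
If an event has probability at least $p$ under $\mathbb P$ and at most $p'$ under $\mathbb Q$, then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge p\log(1/p')-\log2.\tag{7}$$

### A. Arbitrary Beams

**Theorem 2.** *For Rayleigh channels in an orthonormal codebook, every profile satisfies*
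$$T^*(\mu)\ge\tfrac1{72}H\log(1/\delta).$$
*If also $\mu^*\le aM\sigma^2$, then*
$$c_a\big[(1+H)\log(1/\delta)+L\big]\le T^*(\mu)\le C\big[(1+H)\log(R/\delta)+L\big].$$

The condition on $\mu^*$ bounds the SNR before array gain.

*Proof.* Take an algorithm attaining $n=T^*(\mu)$. For each $j$, including $j^*$, let $\mu^{(j)}$ be obtained by adding $3\Delta_j$ to $\mu_j$. Since $(1+3\epsilon)(1-\epsilon)>1$, beam $j$ is the only $\epsilon$-optimal beam of $\mu^{(j)}$. Let $\mathrm{KL}_j$ be the divergence of the first $n$ steps under $\mu$ from those under $\mu^{(j)}$.

For a probing beam $g$, put $x_j=g_j\mu_j/\langle g,\mu\rangle$, so that $\sum_jx_j=1$. Put $\gamma_j=\Delta_j/\mu_j$. By (6), one sample contributes
$$D(3\gamma_jx_j)\le\tfrac92x_j\min\{\gamma_j,\gamma_j^2\}$$
to $\mathrm{KL}_j$. Since $\mu^*\le\mu_j+\Delta_j$, we have $H_j\le\gamma_j^{-2}+\gamma_j^{-1}\le2/\min\{\gamma_j,\gamma_j^2\}$. The chain rule gives
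$$\sum_{j=1}^MH_j\,\mathrm{KL}_j\le9n.\tag{8}$$

Consider the event that the algorithm stops by time $n$ and does not output $j$. Under $\mu^{(j)}$ it has probability at most $\delta$. Under $\mu$ it has probability at least $1/4$ for all but at most one $j$. For these $j$, (7) gives $\mathrm{KL}_j\ge\frac18\log(1/\delta)$. The largest weight in (8) is $H_{j^*}=\epsilon^{-2}$, so omitting one index leaves total weight at least $H$. This proves the first bound.

Now let $\mu^*\le aM\sigma^2$. By (2), $H\ge\frac49(M-1)\sigma^2/\mu^*\ge1/(3a)$. It remains to show $n\ge c_aL$.

Permute the profile uniformly at random. The logarithm of a sample is the logarithm of its mean plus independent noise, with a fixed variance and a finite differential entropy. The logarithm of the mean lies in an interval of length at most $\log(aM)$. By the Gaussian bound on entropy, each sample gives $O_a(\log\log M)$ information about the permutation.

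Let $G$ be the number of $\epsilon$-optimal beams. Each has $H_j\ge1/2$, so $G\le1+2H$. The algorithm names one of them by time $n$ with probability at least $1/4$. A guess independent of the permutation succeeds with probability at most $G/M$. By (7),
$$n\cdot O_a(\log\log M)\ge\tfrac14\log\frac M{16G}.$$
This suffices if $G\le\sqrt M$ and $M\ge16^4$. If $G>\sqrt M$, the first bound gives $n=\Omega(\sqrt M)$. If $M<16^4$, we use $n\ge1$. The upper bound is Theorem 1. ∎

The alternatives $\mu^{(j)}$ change $K$ and $\mu^*$ by factors less than $6$. So the theorem also holds for algorithms that are told both quantities to that accuracy.

### B. Sector Beams

An *ideal sector beam* has gains uniform on a set of consecutive indices. This includes every level of an ideal hierarchical codebook, with any branching, overlap or pruning.

**Theorem 3.** *Let $\epsilon=1/4$, $1\le k\le M/2$ and $b=\lfloor M/k\rfloor$. There is a profile with $2k$ paths and $K\le4k$ for which the following holds. If a correct algorithm uses only ideal sector beams, and stops within $n$ steps with probability at least $1/2$ on the Rayleigh channel of every permutation of the profile, then*
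$$n\ge\frac k8\log\frac{b-1}{32}.$$

On the same channels, PBZ uses $O(k\log(1/\delta)+L)$ samples.

*Proof.* Take $k$ disjoint blocks of $b$ consecutive beams. In block $i$, choose one of the $b-1$ gaps between adjacent beams, uniformly and independently, and call it $x_i$. Give the two beams next to it power $(1+b)\sigma^2$. Give all remaining beams power $\sigma^2$. Then $K=(M+2kb)/(1+b)\le4k$.

Let $Z$ be the set of gaps at which the sectors used in the first $n$ steps have an edge, so $|Z|\le2n$. Fix $x=(x_1,\dots,x_k)$. Moving all the signal power of pair $i$ to either one of its beams makes that beam the only $\epsilon$-optimal one. It changes no observation law unless a sector has an edge at $x_i$. Every output is wrong for at least one of these two alternatives. So the algorithm stops by time $n$ with $x_i\notin Z$ with probability at most $2\delta$. Hence $\mathbb P(x_i\in Z)\ge1/4$.

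Let $p_i$ be the probability that an independent copy of $x_i$ lies in $Z$. Then $\sum_ip_i\le2n/(b-1)$. By independence of the $x_i$, (7) and Jensen's inequality,
$$I(x;Z)\ge\sum_iI(x_i;Z)\ge\frac k4\log\frac{k(b-1)}{32n}.$$
A sector covers at most two blocks partially. Given the sector, the mean of the sample therefore takes at most five values, so $I(x;Z)\le n\log5$. With $z=n/k$, we obtain $\log((b-1)/32)\le4z\log5+\log z\le8z$. ∎

## VII. Tracking

A *tracker* probes at every step and names a communication beam $i(n)$. The channel may change arbitrarily, and the tracker is not told when. Let $J=\lceil\log_2M\rceil$, so that always $K\le2^J$.

A tracker has *recovery times* $t_1\le\dots\le t_J$ if the following holds for all $k$ and all $n\ge t_k$. Whenever the channel is $\mu$-steady on the last $t_k$ steps for some $\mu$ with $K\le2^k$, the beam $i(n)$ is $\epsilon$-optimal with probability at least $1-\delta$.

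A tracker designed for a single known $k$ can restart PBZ periodically. By Theorem 1 and (2), it recovers in $O_\epsilon(2^k\log(1/\delta)+L)$ steps. The next theorem shows that no tracker does so for all $k$ at once.

**Theorem 4.** *Consider channels satisfying Assumption 1.*

*(a) For any codebook, recovery times $t_1\le\dots\le t_J$ are achievable if*
$$\sum_{k=1}^J\frac{2^k\log(J/\delta)+L}{t_k}\le c_\epsilon .$$

*(b) If the codebook is an orthonormal basis, the recovery times of every tracker satisfy*
$$\sum_{k=1}^J\frac{2^k\log(1/\delta)}{t_k}\le80 .$$

*Hence, for such a codebook and $\delta\le1/J$, the least achievable value of $\max_k t_k/(2^k\log(1/\delta)+L)$ is $\Theta_\epsilon(\log M)$.*

*Proof.* (a) Choose integers $n_k=O_\epsilon(2^k\log(J/\delta)+L)$ that exceed the bound of Theorem 1, at failure probability $\delta/J$, for all profiles with $K\le2^k$. Let $p_k$ be the largest power of two not exceeding $t_k/(2n_k)$. For $c_\epsilon$ small enough, $\sum_k1/p_k\le1$. By Kraft's inequality, there are disjoint residue classes of time steps with moduli $p_1,\dots,p_J$.

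Copy $k$ of PBZ uses the $k$th class and restarts after every $n_k$ of its steps. The tracker reports the output of the smallest-index copy whose last completed run stopped in time. If there is none, it reports any beam.

Suppose that the channel is $\mu$-steady on the last $t_k$ steps, with $K\le2^k$. The last completed run of each copy $l\le k$ lies within the last $2n_lp_l\le t_k$ steps. By Theorem 1, a copy $l<k$ outputs a wrong beam with probability at most $\delta/J$, since its run is the start of a run on a steady channel. Copy $k$ stops with a right beam except with probability $\delta/J$. A union bound finishes the proof.

(b) Let $\mathbb P_0$ be the law when the link is blocked, $\mathbf h(n)\equiv0$. Put $s_k=M2^{1-k}>1$. For given $j,k,n$, consider the channel that is blocked up to time $n-t_k$ and then has one Rayleigh path of power $s_k\sigma^2$ in beam $j$. Its new profile has $K\le1+M/s_k\le2^k$, and $j$ is its only $\epsilon$-optimal beam.

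For all but at most one $j$, we have $\mathbb P_0(i(n)\ne j)\ge1/2$. Let $g(l)$ be the gains used at step $l$. Applying (7) and summing over $j$ gives
$$\sum_{l=n-t_k+1}^{n}\mathbb E_0\sum_jD\big(s_kg_j(l)\big)\ge\frac{M-1}4\log\frac1\delta .$$
Sum over $t_k\le n\le N$ and divide by $t_ks_k$. Since $(M-1)/s_k\ge2^{k-2}$,
$$\sum_{l=1}^N\mathbb E_0\sum_j\frac{D(s_kg_j(l))}{s_k}\ge(N-t_k)\frac{2^k\log(1/\delta)}{16\,t_k}.\tag{9}$$

By (6), $D(s)/s\le\min\{s/2,s^{-1/2}\}$. This sums to at most $5$ along any geometric sequence of ratio $2$. Hence $\sum_kD(s_kg)/s_k\le5g$ for every $g\ge0$. The left sides of (9) therefore sum over $k$ to at most $5N$. Letting $N\to\infty$ gives (b).

For the last claim, (a) allows $t_k=O_\epsilon(J(2^k\log(1/\delta)+L))$. Conversely, $\Omega(J)$ indices satisfy $2^k\ge L$. By (b), one of them has $t_k=\Omega(J2^k\log(1/\delta))$. ∎

The bound in (b) reflects that a given gain detects efficiently only paths in a narrow range of strengths. Alignment has a known start time and can try the cheap scales first. A tracker must keep probing at all of them.

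## VIII. Conclusion

A near-best beam can be found from power measurements for any multipath profile. Under Rayleigh fading in an orthonormal codebook, at bounded per-antenna SNR and for $\delta\le1/R$, the cost is $\Theta(H\log(1/\delta)+L)$. Sector beams can lose a logarithmic factor against this optimum. A tracker that does not know $K$ must lose one, for some $K$, against a tracker that does.

Several questions remain. For $\delta>1/R$ the bounds differ by a factor of at most $O(\log R)$. Factors of this kind also arise in ordinary bandits [9], [10]. The lower bounds concern the Rayleigh channel with a given profile, and a static channel with the same profile may be easier. We have not optimized constants or counted feedback rounds. We do not know whether phase-only beams attain the same complexity.
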